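# Two Keys Are Enough: The Error Law of MEROS from One Tangent Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** MEROS, introduced by Yu, Xue, Wei and Zhao, accelerates softmax attention by reading a stratified random sample of the distant keys. Its main theorem bounds the root-mean-square error and the bias of the output. The original proof, like the standard proofs for self-normalized sampling, bounds the variances of a numerator and a denominator, passes to their ratio, and then treats the bias separately. We show that these steps can be skipped. The mean squared error and the bias are both **linear in one array of numbers**, the expected products of two attention weights. A tangent line bounds this array from below, and a lower bound suffices because its entries sum to one. The full theorem follows in a few lines, with $8r-6$ in place of $8r$ at sampling rate $1/r$.

> **What this proof offers**
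>
> - **One estimate for both bounds.** The error and the bias follow from the same scalar inequality, which does not involve the values.
> - **Few tools.** The proof uses independence, the triangle inequality and $(1+\delta)^{-2}\ge1-2\delta$. It needs no variance bound, no exceptional event and no Cauchy–Schwarz step.
> - **Full strength.** The hypotheses are those of the original theorem, and no outside result is invoked.

## 1 Introduction

MEROS [1] computes attention exactly on a small set of keys. It divides the remaining keys into cells, keeps each of them with probability $1/r$, and gives the kept keys weight $r$. The main theorem of [1], called the error law, states that the mean squared error and the bias of the output are both $O(r/n_{\mathrm{eff}})$, with explicit constants. Here $n_{\mathrm{eff}}$ is the effective number of cells.

The difficulty is the random softmax denominator. A small denominator magnifies the error of the numerator, and an *upper* bound on their ratio must account for this. The proof in [1] does so by isolating the draws on which the denominator is inaccurate, once for the error and again for the bias.

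A *lower* bound on an attention weight has no such difficulty, since a small denominator only helps. Attention weights also sum to one, so whatever some keys gain, others lose. ***It is therefore enough to bound the losses.*** For single keys, this observation controls the bias. For pairs of keys, it controls the mean squared error too.

This note makes two contributions.

- We show that sampling changes the expected weights of pairs of keys by little in total (Lemma 1).
- We read off the whole error law from this fact (Theorem 1).

## 2 Related Work

**Self-normalized sampling.** For independent, identically distributed samples, Agapiou et al. [2, Theorem 2.1] bound the bias and mean squared error of self-normalized importance sampling. A short textbook treatment is in [3], and its bounds are recorded in [4, Proposition 2.1]. It writes the bias of a ratio as a covariance, an idea of Hartley and Ross [5]. We know of no published proof of the error law other than [1], but this textbook argument adapts to it and is shorter. Section 4 compares our proof with both.

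**Lower bounds by convexity.** Andrieu, Lee and Vihola [6, Section 4] and Lindsten, Douc and Moulines [7] bound an expected normalized weight from below. They fix the particle in the numerator and apply convexity to the denominator, in order to prove that particle Gibbs samplers mix. Huggins and Roy [8] develop related bounds for sequential Monte Carlo. This is the closest earlier technique, and we borrow it. We apply it to a product of two weights under stratified sampling, where it replaces the variance calculation.

**Pairs of particles.** In the theory of propagation of chaos, the joint law of two particles controls the fluctuations of a random measure [9]. Quantitative estimates for blocks of particles appear in [10]. Paying for colliding indices in total variation is familiar from Diaconis and Freedman [11]. Lemma 1 is an elementary estimate of this kind, in which two keys collide when they share a cell.

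## 3 Method

Section 3.1 recalls the setting of [1], Section 3.2 proves the one estimate we need, and Section 3.3 deduces the theorem. The two derivations are complete proofs.

### 3.1 Exact and Sampled Attention

Fix one query and a finite set of keys, with attention weights $p_j>0$ that sum to one and values $\mathbf v_j\in\mathbb R^d$. The exact output is $\mathbf o=\sum_jp_j\mathbf v_j$. A nonempty set of *exact* keys, the local and global keys of [1], is always read. The other keys are *far* and are partitioned into cells $c$. Put

$$
P_c=\sum_{j\in c}p_j,\qquad \pi_{\mathcal F}=\sum_cP_c,\qquad S=\sum_cP_c^2,\qquad n_{\mathrm{eff}}=\frac{\pi_{\mathcal F}^2}{S}.
$$

Let $r\ge1$, and let $\mathcal J$ be any random set of far keys that satisfies the two hypotheses of [1].

**(P1)** $\Pr[j\in\mathcal J]=1/r$ for each far key $j$.

**(P2)** The sets $\mathcal J\cap c$ are independent.

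Dependence inside a cell is unrestricted. Set $w_j=1$ for exact keys and $w_j=r\,\mathbb I[j\in\mathcal J]$ for far keys, so that $0\le w_j\le r$ and $\mathbb E[w_j]=1$. Define

$$
\delta=\sum_jp_j(w_j-1),\qquad \mathbf U=\sum_jp_j(w_j-1)(\mathbf v_j-\mathbf o).
$$

The exact keys make $1+\delta=\sum_jp_jw_j$ positive. The sampled attention weights, which again sum to one, and the sampled output are

$$
\hat p_j=\frac{p_jw_j}{1+\delta},\qquad \hat{\mathbf o}=\sum_j\hat p_j\mathbf v_j .
$$

### 3.2 Pairs of Keys Lose Little Weight

Write $j\sim k$ if some far cell contains both $j$ and $k$, where $j=k$ is allowed. Let $m_j=\sum_{l\sim j}p_l$. This is the mass of the cell of $j$, or zero if $j$ is exact. Summing over ordered pairs, we have

$$
\sum_{j\sim k}p_jp_k=\sum_jp_jm_j=S. \tag{1}
$$

**Lemma 1 (Pair weights).** *The differences $\Delta_{jk}=\mathbb E[\hat p_j\hat p_k]-p_jp_k$ satisfy $\sum_{j,k}|\Delta_{jk}|\le(8r-6)\,S$.*

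*Derivation.* Let $j\not\sim k$, so that $\mathbb E[w_jw_k]=1$ by independence. If $l\sim j$ or $l\sim k$, then $\mathbb E[w_jw_k(w_l-1)]\le r-1$, because $w_l\le r$. For every other $l$, this expectation is zero by independence. The convex function $(1+\delta)^{-2}$ lies above its tangent $1-2\delta$ for $\delta>-1$, so

$$
\mathbb E[\hat p_j\hat p_k]\;\ge\;p_jp_k\,\mathbb E\bigl[w_jw_k(1-2\delta)\bigr]\;\ge\;p_jp_k\bigl(1-2(r-1)(m_j+m_k)\bigr). \tag{2}
$$

For $j\sim k$, we use only $\Delta_{jk}\ge-p_jp_k$. By (1), the negative entries of $\Delta$ therefore have total size at most $4(r-1)S+S$. All entries sum to zero, so the positive entries have the same total size. ∎

In words, knowing that two keys were sampled affects only their own cells. It raises the expected denominator by at most $(r-1)(m_j+m_k)$, so it cannot dilute the pair by much.

### 3.3 Both Bounds Follow by Linearity

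**Theorem 1 (Error law).** *On every draw, $\hat{\mathbf o}-\mathbf o=\mathbf U/(1+\delta)$, and both $\delta$ and $\mathbf U$ have mean zero. If $\|\mathbf v_j-\mathbf o\|\le D$ for all $j$, then*

$$
\mathbb E\|\hat{\mathbf o}-\mathbf o\|^2\le(8r-6)\,\frac{\pi_{\mathcal F}^2D^2}{n_{\mathrm{eff}}},\qquad
\|\mathbb E[\hat{\mathbf o}]-\mathbf o\|\le(8r-6)\,\frac{\pi_{\mathcal F}^2D}{n_{\mathrm{eff}}}.
$$

*Derivation.* Put $\mathbf x_j=\mathbf v_j-\mathbf o$, so that $\sum_jp_j\mathbf x_j=\mathbf 0$. Then $\hat{\mathbf o}-\mathbf o=\sum_j\hat p_j\mathbf x_j=\mathbf U/(1+\delta)$, and $\mathbb E[w_j]=1$ gives the zero means. Expanding the square for the error, and inserting $\sum_k\hat p_k=1$ for the bias, we get

$$
\mathbb E\|\hat{\mathbf o}-\mathbf o\|^2=\sum_{j,k}\Delta_{jk}\,\langle\mathbf x_j,\mathbf x_k\rangle,\qquad
\mathbb E[\hat{\mathbf o}]-\mathbf o=\sum_{j,k}\Delta_{jk}\,\mathbf x_j. \tag{3}
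$$

The terms $p_jp_k$ contribute nothing to either sum, again because $\sum_jp_j\mathbf x_j=\mathbf 0$. Since $|\langle\mathbf x_j,\mathbf x_k\rangle|\le D^2$ and $\|\mathbf x_j\|\le D$, Lemma 1 gives both bounds. ∎

Replacing $8r-6$ by $8r$ gives exactly the inequalities of [1, Theorem 1]:

$$
\sqrt{\mathbb E\|\hat{\mathbf o}-\mathbf o\|^2}\le2\sqrt2\,\pi_{\mathcal F}D\sqrt{r/n_{\mathrm{eff}}},\qquad
\|\mathbb E[\hat{\mathbf o}]-\mathbf o\|\le8\,\pi_{\mathcal F}^2D\,r/n_{\mathrm{eff}}.
$$

Equation (3) also explains why the second bound is the square of the first divided by $D$. Both measure the same array $\Delta$.

## 4 Comparison with Earlier Proofs

Write $\mathbf e=\hat{\mathbf o}-\mathbf o$. Both earlier routes begin with three estimates,

$$
\mathbb E\|\mathbf U\|^2\le rD^2S,\qquad \mathbb E[\delta^2]\le rS,\qquad \|\mathbf e\|\le D .
$$

The first two need a decomposition into independent cells and a bound on the dependent terms within a cell. The third holds because $\hat{\mathbf o}$ is an average of values.

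**The original proof.** The argument of [1, Appendix B.4] then splits the draws according to whether $|\delta|\le\frac12$ and applies Chebyshev's inequality. For the bias, it repeats the split and bounds three terms, two of them by Cauchy–Schwarz.

**The textbook argument.** Adapted to this setting, the method of [2, 3] writes $\mathbf e=\mathbf U-\delta\mathbf e$. Minkowski's inequality and the three estimates give $\mathbb E\|\mathbf e\|^2\le4rD^2S$. Cauchy–Schwarz, applied to $\mathbb E[\mathbf e]=-\mathbb E[\delta\mathbf e]$ and combined with the bound just obtained, then gives $\|\mathbb E[\mathbf e]\|\le2rDS$. This avoids the split, but it is still a chain of estimates that runs from the variances to the error and from the error to the bias.

**Our proof.** The single estimate (2) replaces this chain. It concerns only scalar weights, and the values enter afterwards through the identities (3).

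| Step | Original proof | Textbook argument | Our proof |
|---|---|---|---|
| Moments to bound | $\mathbb E\lVert\mathbf U\rVert^2$ and $\mathbb E[\delta^2]$ | $\mathbb E\lVert\mathbf U\rVert^2$ and $\mathbb E[\delta^2]$ | $\mathbb E[w_jw_k\delta]$ |
| Prior bound on $\lVert\mathbf e\rVert$ | needed | needed | not needed |
| Random denominator | event split, Chebyshev | rearrangement, Minkowski | tangent line |
| Further estimate for the bias | event split, Cauchy–Schwarz twice | Cauchy–Schwarz | none |

The earlier routes would also work for cells that are only pairwise independent, whereas (2) uses (P2) for three cells at a time. The smaller constants of the textbook argument are available from our method too. They are not needed for the error law, so we prove them in Appendix A.

**Proposition 1 (Smaller constants).** *Under the hypotheses of Theorem 1, $\mathbb E\|\mathbf e\|^2\le(4r-2)D^2S$ and $\|\mathbb E[\mathbf e]\|\le2(r-1)DS$.*

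## 5 Conclusion

The error law of MEROS reduces to a statement about attention weights alone. Two keys from different cells keep almost all of their joint weight in expectation, and pairs from a common cell carry total weight $\pi_{\mathcal F}^2/n_{\mathrm{eff}}$. Since the total weight is conserved, the expected pair weights are close to the exact ones. The bounds on the error and the bias are two linear consequences.

## Appendix

### A Proof of Proposition 1

*Mean squared error.* The two cases in the derivation of Lemma 1 give, for all $j$ and $k$,

$$
-\Delta_{jk}\le p_jp_k\bigl(\mathbb I[j\sim k]+2(r-1)(m_j+m_k)\bigr).
$$

The symmetric array $f_{jk}=D^2-\langle\mathbf x_j,\mathbf x_k\rangle$ has entries in $[0,2D^2]$ and satisfies $\sum_kp_kf_{jk}=D^2$ for every $j$. Since the entries of $\Delta$ sum to zero, (3) and (1) yield

$$
\mathbb E\|\mathbf e\|^2=\sum_{j,k}(-\Delta_{jk})f_{jk}\le2D^2S+4(r-1)D^2\sum_jp_jm_j=(4r-2)D^2S .
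$$

*Bias.* We repeat (2) with one key. As before, $\mathbb E[w_j(w_l-1)]$ is at most $r-1$ if $l\sim j$ and is zero otherwise. The tangent bound $(1+\delta)^{-1}\ge1-\delta$ gives

$$
\mathbb E[\hat p_j]\ge p_j\,\mathbb E[w_j(1-\delta)]\ge p_j\bigl(1-(r-1)m_j\bigr).
$$

The differences $\mathbb E[\hat p_j]-p_j$ sum to zero, and by (1) the negative ones have total size at most $(r-1)S$. Hence

$$
\|\mathbb E[\mathbf e]\|=\Bigl\|\sum_j\bigl(\mathbb E[\hat p_j]-p_j\bigr)\mathbf x_j\Bigr\|\le2(r-1)DS. \qquad ∎
$$
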